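# Exponential growth of the variance in randomized dual optimal stopping with Gaussian polynomial martingales

Claude

*Autonomous unpublished manuscript*

**Abstract**

Belomestny, Bender and Schoenmakers showed that a random initial cash-flow makes the dual of an optimal stopping problem control the variance of the pathwise maximum, provided this maximum is uniformly bounded. We show that the proviso cannot be removed, even for exact minimizers over standard martingale families.

Fix an integrable randomization whose density is positive and Lipschitz near the option price. Consider the Black–Scholes Bermudan put with positive interest rate and equidistant exercise dates. Every minimizer over the Wiener chaos of order at most $K$ has bias $o(1/K)$, but the variance of its pathwise maximum lies between $e^{K-o(K)}$ and $3^{K+o(K)}$. The martingale itself has variance $3^{K+o(K)}$, the largest order compatible with a bounded dual value.

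We also treat Markovian payoffs of at most exponential growth in a Gaussian random walk of any dimension, with martingales generated by polynomials of the state. If the first exercise decision is nontrivial, the variance grows exponentially along a subsequence of degrees. Without boundedness, the error bound for the Monte Carlo price estimator survives in $L^1$ and in no $L^q$ with $q>1$.

Keywords: Optimal stopping, duality, randomization, Wiener chaos, lower bounds

MSC: 60G40, 65C05, 91G60, 41A10

## 1 Introduction

The price of a Bermudan option with discounted cash-flow $(Z_j)_{j=0,\dots,J}$ is the value $y^*=\sup_\tau \mathsf E[Z_\tau]$ of an optimal stopping problem. We take $Z\ge0$, $Z_0=0$ and $y^*>0$. Upper bounds come from the duality of Rogers [2002] and Haugh and Kogan [2004]:

$$y^*=\inf_M \mathsf E[\mathcal Z(M)],\qquad \mathcal Z(M):=\max_{j=0,\dots,J}(Z_j-M_j),\tag{1.1}$$

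where $M$ runs over the martingales with $M_0=0$. Once $M$ is chosen, one reports the mean $y_N(M)$ of $N$ independent copies of $\mathcal Z(M)$. The Doob martingale $M^*$ of the Snell envelope satisfies $\mathcal Z(M^*)=y^*$ almost surely, so a good choice of $M$ can remove both bias and variance.

Desai et al. [2012] minimize (1.1) over martingales generated by basis functions of the state, and Lelong [2018] minimizes over a truncated Wiener chaos. Such minimization need not give a small variance, see Schoenmakers et al. [2013]. Modified criteria were proposed by Belomestny [2013], Belomestny et al. [2019], Belomestny and Schoenmakers [2021] and Alfonsi et al. [2024].

This paper concerns the modification of Belomestny, Bender and Schoenmakers [2021], cited below as BBS. They replace $Z_0$ by an independent random variable $A\ge0$ with density $f$, which amounts to minimizing

$$\mathcal E(M):=\mathsf E[\max\{A,\mathcal Z(M)\}]-\mathsf E[\max\{A,y^*\}].\tag{1.2}$$

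Over a linear family, the sample version of (1.2) is a linear program. For positive continuous $f$, their Theorems 4.1 and 4.2 bound the bias and the variance by multiples of $\mathcal E(M)$. Hence

$$\|y_N(M)-y^*\|_2\le C_H\Big(\mathcal E(M)+\sqrt{\mathcal E(M)/N}\Big)\qquad\text{if }\mathcal Z(M)\le H\text{ a.s.}\tag{1.3}$$

Their fast convergence rates rest on this estimate.

The condition $\mathcal Z(M)\le H$ fails for linear families of Gaussian polynomials, so one would like to dispense with it. It is easy to give a near-minimizer of (1.2) a large variance by adding a rare spike. The question is whether the minimization itself selects such martingales, when the family also contains excellent $L^2$ approximations of $M^*$.

We prove that it does. For the Bermudan put, under the assumptions of Theorem 3.1, every exact minimizer of degree $K$ has variance at least $e^{K-o(K)}$. Theorem 4.1 gives exponential growth along a subsequence for general Markovian payoffs. Estimate (1.3) extends to all martingales if its left-hand side is taken in $L^1$, and no larger exponent is possible.

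The mechanism is as follows. For a standard normal $\xi$, polynomials of degree $K$ approximate $e^{i\lambda\xi}$ in $L^2$ up to $\lambda\approx\sqrt K$, but in $L^1$ up to $\lambda\approx\sqrt{2K}$. The criterion (1.2) is Lipschitz in $L^1$, whatever the law of $A$. A minimizer therefore uses the additional frequencies to resolve the kink at the exercise boundary. This forces it to have size about $e^{x^2/2}$ at distance of order $\sqrt K$ from the origin. The first-order conditions then force large negative values of the martingale, which enter the pathwise maximum.

The closest negative results we know are Propositions 2.1 and 3.1 of BBS and the example of Schoenmakers et al. [2013]. They concern non-uniqueness in the non-randomized problem, which is the defect that randomization is meant to cure. Glasserman and Yu [2004] show that regression on Hermite polynomials needs exponentially many paths in the worst case. That is an effect of sampling error, whereas ours occurs with exact expectations.

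Two ideas are borrowed from approximation theory. Best approximants of a non-analytic function have extremal leading coefficients along a subsequence, see Blatt and Saff [1986]. The role of the interval $[-\sqrt{2K},\sqrt{2K}]$ for Gaussian weights is part of the theory of Mhaskar and Saff [1984].

Section 2 fixes the setting and gives the $L^1$ bound. Section 3 treats the put and Section 4 general cash-flows. The proofs are in Section 5, and the classical facts they use are listed in Appendix A.

## 2 Setting, and what remains true without boundedness

Let $G_1,\dots,G_J$ be independent standard Gaussian vectors in $\mathbb R^D$, generating the filtration $(\mathcal F_j)$. Put $d=JD$, $G=(G_1,\dots,G_J)\in\mathbb R^d$ and $W_j=G_1+\dots+G_j$. For $j\ge1$ we assume

$$Z_j=z_j(W_j),\qquad 0\le z_j(x)\le Ce^{C|x|},$$

with measurable $z_j$. This covers the usual Markovian payoffs in the multi-asset Black–Scholes model with equidistant dates. The value and continuation functions are given by

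$$U_J=0,\qquad V_j=\max\{z_j,U_j\},\qquad U_{j-1}(x)=\mathsf E[V_j(x+G_j)].$$

Thus $y^*=U_0(0)$ and $M^*_j-M^*_{j-1}=V_j(W_j)-U_{j-1}(W_{j-1})$.

Throughout, $A\ge 0$ is integrable, independent of $G$, and has a density $f$ that is positive and continuous at $y^*$. Its distribution function is $F$. Positive constants $c,C$ may depend on the stopping problem, on the law of $A$ and on a moment order $q$, but not on $K$, $N$ or $M$.

**Proposition 2.1** *Let $M$ be any martingale with $M_0=0$, and let $\Delta=\mathcal Z(M)-y^*$. Then $\mathsf E[\Delta]\geq0$ and*

$$c\,\mathcal E(M)\le \mathsf E[\Delta]+\mathsf E[\min\{\Delta^2,|\Delta|\}]\le C\,\mathcal E(M).\tag{2.1}$$

*Moreover, for every $N\ge1$,*

$$\mathsf E|y_N(M)-y^*|\le C\Big(\mathcal E(M)+\sqrt{\mathcal E(M)/N}\Big).\tag{2.2}$$

We consider two families of martingales of degree $K\ge2$.

- The *chaos family* $\mathcal C_K$ of Lelong [2018] consists of the martingales $M_j=\mathsf E[p(G)|\mathcal F_j]$, where $p$ is a polynomial of total degree at most $K$ with $\mathsf E[p(G)]=0$.
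- The *Markovian family* $\mathcal S_K$ consists of the martingales with increments $\varphi_j(W_j)-\mathsf E[\varphi_j(W_j)|\mathcal F_{j-1}]$, where the $\varphi_j$ are polynomials of degree at most $K$. This is the construction of Desai et al. [2012] with a polynomial basis, and with time-dependent coefficients as in Section 6.2 of BBS.

Gaussian convolution preserves the degree of a polynomial. Hence $\mathcal S_K$ consists exactly of those $M\in\mathcal C_K$ for which

$$M_J=\sum_{l=1}^J Q_l(W_l/\sqrt l)\quad\text{with polynomials $Q_l$ of degree at most }K.\tag{2.3}$$

Since $\mathcal Z(M)\ge (M_J)_-$, we have

$$\mathsf E|M_J|\le 2\,\mathsf E[\mathcal Z(M)].\tag{2.4}$$

So the convex function $\mathcal E$ is coercive on either family, as in Lelong [2018], and its minimizers form a nonempty compact set. We write $M^K$ for an arbitrary minimizer and $\varepsilon_K=\mathcal E(M^K)$.

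Both families contain martingales of small variance. Indeed, $M_J^*=\sum_j(V_j-U_j)(W_j)-y^*$. Truncating the Hermite expansion of each summand gives $\overline M^K\in\mathcal S_K$, and Doob's inequality yields

$$\|\mathcal Z(\overline M^K)-y^*\|_2\le2\|\overline M^K_J-M^*_J\|_2\to0 .\tag{2.5}$$

In particular $\varepsilon_K\downarrow0$.

## 3 The Bermudan put

Let $D=1$ and $J\ge1$, and take the distance between exercise dates as the unit of time. With strike $\kappa$, spot $s_0$, interest rate $r$ and volatility $\sigma$, all positive, the put is given by

$$z_j=(\ell_j)_+,\qquad \ell_j(x)=\kappa e^{-rj}-s_0e^{\sigma x-\sigma^2j/2}.\tag{3.1}$$

**Theorem 3.1** *Consider the put (3.1), and assume in addition that $f$ is Lipschitz in a neighbourhood of $y^*$. For each $K$, let $M^K$ be any minimizer of $\mathcal E$ over $\mathcal C_K$, or over $\mathcal S_K$. Then, as $K\to\infty$:*

*(i) Bias: $0\le \mathsf E[\mathcal Z(M^K)]-y^*\le C\varepsilon_K=o(1/K)$.*

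*(ii) Pathwise maximum: for every $q>1$,*

$$e^{(q-1)K-o(K)}\le \mathsf E[\mathcal Z(M^K)^q]\le(2q-1)^{qK/2+o(K)}.$$

*In particular, $e^{K-o(K)}\le\mathsf{Var}\,\mathcal Z(M^K)\le3^{K+o(K)}$.*

*(iii) Martingale: $\mathsf{Var}\,M^K_j=3^{K+o(K)}$ for $j=1,\dots,J$.*

The upper bounds in (ii) and (iii) hold for every sequence of martingales in $\mathcal C_K$ with bounded dual values. On the exponential scale, the randomized problem thus selects a martingale whose variance is as large as possible.

The ratio of the two exponents in (ii) tends to one as $q\downarrow1$. This gives a sharp threshold for the size of the testing sample.

**Corollary 3.2** *In the setting of Theorem 3.1, let $N=N(K)$.*

*(i) If $N\ge K$, then $\|y_N(M^K)-y^*\|_1=o(1/K)$.*

*(ii) If $N\le e^{aK}$ with $a<1$, then $\|y_N(M^K)-y^*\|_q\to\infty$ for every $q>1$.*

*(iii) If $N\ge e^{aK}$ with $a>1$, then $\|y_N(M^K)-y^*\|_q\to0$ for some $q>1$.*

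## 4 General Markovian cash-flows

Along a subsequence of degrees, exponential growth needs no regularity of the payoff or of the exercise boundary.

**Theorem 4.1** *In the setting of Section 2, with arbitrary $D$ and $J$, suppose that $V_1$ does not agree almost everywhere with an entire function. This holds whenever*

$$0<\mathsf P\big(Z_1>U_1(W_1)\big)<1.\tag{4.1}$$

*Then there is an infinite set of degrees along which all minimizers $M^K$ of $\mathcal E$ over $\mathcal S_K$ satisfy*

$$\mathsf E[\mathcal Z(M^K)^q]\ge \exp\Big(\frac{(q-1)K}{2J}-o(K)\Big)\quad\text{for every }q>1,\qquad \mathsf{Var}\,M_J^K\ge2^{K-o(K)}.$$

*In particular, $\mathsf{Var}\,\mathcal Z(M^K)\ge e^{K/(2J)-o(K)}$ along this set, although $\mathsf E[\mathcal Z(M^K)]\to y^*$.*

Some hypothesis is needed. If $M^*$ is a polynomial martingale, then $\varepsilon_K=0$ for large $K$, and the variance vanishes by (2.1).

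**Discussion.** More training paths do not remove the effect. For fixed $K$, the sample versions of (1.2) are convex and converge almost surely, locally uniformly in the coefficients. Their minimizers therefore approach the compact set of exact minimizers. Moments are continuous in the coefficients, so the lower bounds apply when the training size tends to infinity first. We make no claim for a prescribed joint growth of degree and training size.

The effect is also hard to detect by simulation. By Markov's inequality, $N$ testing paths are unlikely to contain a value of $\mathcal Z(M^K)$ of larger order than $N$.

A criterion of quadratic growth avoids the problem at the level of exact expectations. With $\Delta$ as above,

$$\mathsf E[\mathcal Z(M)^2]-(y^*)^2=2y^*\mathsf E[\Delta]+\mathsf E[\Delta^2],$$

which is the identity behind equation (2.1) of BBS. By (2.5), the minimizers of $\mathsf E[\mathcal Z(M)^2]$ over either family have bias and variance tending to zero. The sample problem is then a quadratic program.

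We have not determined the variance exponent in Theorem 3.1 (ii) within $[1,\log3]$, and we do not claim that $1/(2J)$ is sharp in Theorem 4.1.

## 5 Proofs

### 5.1 Preliminaries

Let $\xi$ be standard normal and put $m=\lceil K^{2/3}\rceil$, so that $m\log K=o(K)$. We write $\eta_K$ for any quantity bounded by $Ce^{-cK^{1/3}}$.

Let $h_k$ be the Hermite polynomials that are orthonormal for $\nu(dx)=\pi^{-1/2}e^{-x^2}dx$, and let $h_\beta$ be their tensor products. Note that $\nu$ has variance $1/2$, while all norms $\|\cdot\|_q$ below refer to standard Gaussian variables.

**Lemma 5.1** *(i) For $q\ge1$, $\|h_k(\xi)\|_q\le3(k+2)(2q-1)^{k/2}$.*

*(ii) If $p=\sum_{|\beta|\le K}c_\beta h_\beta$ on $\mathbb R^d$ and $\mathsf E|p(G)|\le1$, then*

$$|c_\beta|\le 2^{d/2},\qquad |p(x)|\le K^Ce^{|x|^2/2},\qquad \|p(G)\|_q\le K^C(2q-1)^{K/2}.$$

*(iii) If $\lambda\in\mathbb R$ and $\lambda^2\le2K-m$, then $e^{i\lambda\xi}$ and $e^{\lambda\xi-\lambda^2/2}$ are each within $\eta_K$ in $L^1$ of a polynomial in $\xi$ of degree at most $K$.*

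*(iv) If $\lambda^2=2K-m$ and $k\le K-m$, then $|\mathsf E[h_k(\xi)e^{i\lambda\xi}]|\le\eta_K$.*

*Proof.* By (A.4), for $0<s<1$,

$$h_k(x)^2\le s^{-k}(1-s^2)^{-1/2}e^{2sx^2/(1+s)}.\tag{5.1}$$

(i) Choose $s$ with $(2q-1)s=1-1/(k+2)$. Then $s^{-k}\le e(2q-1)^k$ and $(1-s^2)^{-1}\le k+2$. Also $\mathsf E[e^{qs\xi^2/(1+s)}]=\sqrt{(1+s)(k+2)}$. The claim follows from (5.1).

(ii) By (A.1), $|c_\beta|\le\pi^{-d/2}\int|p(x)|e^{-|x|^2/2}dx\le2^{d/2}$. Now sum over $\beta$, using (A.1) and (i).

(iii) By (A.2), the coefficient of $h_k$ in either function has modulus $\sqrt{\pi_k}$, where $\pi_k=e^{-\mu}\mu^k/k!$ and $\mu=\lambda^2/2\le K-m/2$. With $\tau=m/(4K)$,

$$\pi_k\le e^{\mu(e^\tau-1)-\tau k}\le e^{\mu(\tau+\tau^2)-\tau k}\le e^{-m^2/(16K)}e^{-\tau(k-K)}.$$

By (i) with $q=1$, the tail $k>K$ has $L^1$ norm at most $\sum_{k>K}3(k+2)\sqrt{\pi_k}\le\eta_K$.

(iv) Use (A.3), and (5.1) with $s=e^{-2\tau}$ for the same $\tau$. The squared modulus is at most

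$$(1-e^{-4\tau})^{-1/2}e^{2\tau k-\lambda^2\tanh\tau}\le K^Ce^{-\tau m+K\tau^3},$$

because $\tanh\tau\ge\tau-\tau^3/3$. Finally, $K\tau^3$ is bounded. ∎

Let $\Psi(z)=\mathsf E[\max\{A,z\}]$. Then $\Psi'=F$, and $\Psi$ is constant on $(-\infty,0]$. Therefore

$$\mathcal E(M)=\mathsf E\Big[\Psi\big(\max_{j\ge1}(Z_j-M_j)\big)\Big]-\Psi(y^*),\qquad |\mathcal E(M)-\mathcal E(M')|\le J\,\mathsf E|M_J-M'_J|.\tag{5.2}$$

For a minimizer $M=M^K$ we abbreviate $\mathcal Z=\mathcal Z(M)$ and write $M_J=p(G)$ and $M_1=p_1(G_1)$. Let $I$ be the random set of dates attaining $\max_{j\geq1}(Z_j-M_j)$. For any $M'$ in the family, the right derivative of $s\mapsto\mathcal E(M-sM')$ at zero is nonnegative. By dominated convergence this reads

$$\mathsf E\big[F(\mathcal Z)\max_{j\in I}M'_j\big]\ge0.\tag{5.3}$$

Comparison with the zero martingale and (2.4) give $\mathsf E|M_J|\le C$. By Lemma 5.1 (ii), there is a constant $C_0$ such that

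$$\Lambda(x):=\tfrac12|x|^2+C_0\log K-\log|p(x)|\ge0,\qquad x\in\mathbb R^d.$$

The function $\Lambda$ measures how far $|p|$ is from its largest possible size. The next lemma shows that $\Lambda$ is small around an ellipse if a coefficient of high order is large. We write $p^{\rm top}$ for the homogeneous part of degree $K$, and $\langle\cdot\rangle$ for the average over $t\in[0,2\pi]$.

**Lemma 5.2** *Let $w=w_K\in\mathbb C^d$ be a unit vector and $\theta(t)=\sqrt{2K}\,\mathrm{Re}(e^{it}w)$. Suppose that one of the following holds along a sequence of degrees:*

*(a) $|p^{\rm top}(w)|\ge(2e/K)^{K/2}e^{-o(K)}$;*

*(b) $w$ is the first coordinate vector, and $|\mathsf E[\partial_1^kp(G)]|/k!\ge(2e/K)^{K/2}e^{-o(K)}$ for some $k\in[K-m,K]$.*

*Then $\langle\mathsf E[\Lambda(G+\theta(t))]\rangle=o(K)$ along this sequence.*

*Proof.* We have $\langle\theta\rangle=0$ and

$$|\theta(t)|^2=K\Big(1+\mathrm{Re}\big(e^{2it}\textstyle\sum_nw_n^2\big)\Big).\tag{5.4}$$

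So $\langle|x+\theta|^2\rangle=|x|^2+K$. With $\mathfrak m(x)=\exp\langle\log|p(x+\theta)|\rangle$, it suffices to show that $\mathsf E[\log\mathfrak m(G)]\ge K/2-o(K)$.

(a) The function $t\mapsto p(x+\theta(t))$ is a trigonometric polynomial of degree $K$, and its coefficient of $e^{iKt}$ is $(K/2)^{K/2}p^{\rm top}(w)$. By Jensen's formula, $\mathfrak m(x)$ is at least the modulus of this coefficient. Hence $\mathfrak m(x)\ge e^{K/2-o(K)}$ for all $x$.

(b) We use the coefficient estimate of Mahler [1960], adapted to an interval. Let $a(x)=\partial_1^kp(x)/k!$ and fix $x$ with $a(x)\neq0$. Factor

$$p(x+sw)=b\prod_{n=1}^{n_0}(s-s_n),\qquad k\le n_0\le K,$$

and write $s_n=\sqrt{K/2}\,(\zeta_n+1/\zeta_n)$ with $|\zeta_n|\ge1$. Jensen's formula gives

$$\mu_n:=\exp\big\langle\log|\sqrt{2K}\cos t-s_n|\big\rangle=\sqrt{K/2}\,|\zeta_n|\ge\max\{\sqrt{K/2},\,|s_n|/2\}.$$

Now $\mathfrak m(x)=|b|\prod\mu_n$, and $a(x)$ is the coefficient of $s^k$. Vieta's formula therefore yields

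$$|a(x)|\le\binom{n_0}{k}2^{n_0-k}(K/2)^{-k/2}\,\mathfrak m(x)\le(2K)^m(K/2)^{-k/2}\,\mathfrak m(x).$$

The polynomial $a$ has degree at most $m$. By (A.5), $\mathsf E[\log|a(G)|]\ge\log|\mathsf E[a(G)]|-O(m\log m)$. Since $m\log K=o(K)$, the claim follows. ∎

The pathwise maximum does not see large positive values of the martingale. The next lemma uses optimality to produce large negative values.

**Lemma 5.3** *Fix $a>0$. Along a sequence of degrees, let $\theta=(\vartheta,\dots,\vartheta,0,\dots,0)\in\mathbb R^d$ contain $l\ge1$ copies of a vector $\vartheta\in\mathbb R^D$. Suppose that*

$$|\vartheta|^2\ge2aK,\qquad|\theta|^2\le2K-m,\qquad\mathsf E[\Lambda(G+\theta)]=o(K).$$

*Then $\mathsf E[\mathcal Z^q]\ge e^{(q-1)aK-o(K)}$ for every $q>1$.*

*Proof.* Let $L_j=\mathsf E[e^{\theta\cdot G-|\theta|^2/2}|\mathcal F_j]$ and $d\widetilde{\mathsf P}=L_J\,d\mathsf P$. Under $\widetilde{\mathsf P}$, the vector $G-\theta$ is standard Gaussian.

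Since $\theta\cdot G=\vartheta\cdot W_l$, Lemma 5.1 (iii) and (2.3) provide $M'\in\mathcal S_K$ with $\mathsf E[\max_j|L_j-1-M'_j|]\le\eta_K$. Also $\mathcal Z\to y^*$ in $L^1$, by (2.2) with $N=1$. Thus (5.3) implies

$$\mathsf E\big[F(\mathcal Z)\max_{j\in I}L_j\big]\ge\mathsf E[F(\mathcal Z)]-\eta_K\to F(y^*)>0.$$

If $F(\mathcal Z)>0$, then $\mathcal Z>0$, and so $M_j<Z_j$ for all $j\in I$. The left-hand side is therefore at most $\sum_{j\ge1}\widetilde{\mathsf P}(M_j<Z_j)$. For large $K$ there is consequently a date $j\ge1$ with

$$\widetilde{\mathsf P}(M_j<Z_j)\ge c.\tag{5.5}$$

We have $\Lambda\ge0$ and $\widetilde{\mathsf E}[\Lambda(G)]=o(K)$. By Markov's inequality there is $\delta=e^{-o(K)}$ such that $B=\{\Lambda(G)\le\log(1/\delta)\}$ satisfies $\widetilde{\mathsf P}(B)\to1$. On $B$ we have $|M_J|\ge\delta e^{|G|^2/2}\ge\delta L_J$. By Bayes' formula,

$$\mathsf E\big[|M_J|\,\big|\,\mathcal F_j\big]\ge\delta L_j\,\widetilde{\mathsf P}(B|\mathcal F_j).$$

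Each of the events

$$\{\widetilde{\mathsf P}(B|\mathcal F_j)\ge1/2\},\qquad\{L_j\ge e^{aK-m}\},\qquad\{Z_j\le e^m\}$$

has $\widetilde{\mathsf P}$-probability tending to one. For the first, use Markov's inequality. For the second, $\log L_j$ is Gaussian under $\widetilde{\mathsf P}$, with mean at least $aK$ and variance at most $2K$. For the third, $\widetilde{\mathsf E}|W_j|=O(\sqrt K)$.

Let $B_j\in\mathcal F_j$ be the intersection of these three events with the event in (5.5). For large $K$ we have $\widetilde{\mathsf P}(B_j)\ge c/2$, and on $B_j$,

$$2\,\mathsf E[\mathcal Z|\mathcal F_j]\ge2\,\mathsf E[(M_J)_-|\mathcal F_j]=\mathsf E\big[|M_J|\,\big|\,\mathcal F_j\big]-M_j\ge\tfrac12\delta L_j-e^m\ge\tfrac14\delta L_j.$$

By Jensen's inequality,

$$\mathsf E[\mathcal Z^q]\ge(\delta/8)^q\,\mathsf E[L_j^q\mathbf 1_{B_j}]=(\delta/8)^q\,\widetilde{\mathsf E}[L_j^{q-1}\mathbf 1_{B_j}]\ge e^{(q-1)aK-o(K)}.\qquad∎$$

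### 5.2 Proof of Proposition 2.1

Duality gives $\mathsf E[\Delta]\ge0$. Moreover,

$$\mathcal E(M)=F(y^*)\,\mathsf E[\Delta]+\mathsf E\int_0^\Delta\big(F(y^*+u)-F(y^*)\big)\,du.$$

The assumptions on $f$ imply that $F(y^*)>0$ and that $|F(y^*+u)-F(y^*)|$ lies between two positive multiples of $\min\{|u|,1\}$. This proves (2.1).

Split $\Delta=\Delta'+\Delta''$ with $\Delta'=\Delta\mathbf 1_{\{|\Delta|\le1\}}$, and centre the two sample means separately. This gives

$$\mathsf E|y_N(M)-y^*|\le\mathsf E[\Delta]+\sqrt{\mathsf E[(\Delta')^2]/N}+2\,\mathsf E|\Delta''|,$$

and (2.2) follows from (2.1). ∎

We record a consequence for the first date. By conditional duality, $R:=\mathsf E[\mathcal Z(M)|\mathcal F_1]-V_1(G_1)+M_1$ is nonnegative, and its mean is $\mathsf E[\Delta]$. Hence

$$V_1(G_1)-y^*-M_1=\mathsf E[\Delta|\mathcal F_1]-R,\qquad\mathsf E|R|\le C\,\mathcal E(M).\tag{5.6}$$

### 5.3 Proof of Theorem 3.1

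*Step 1: each value function has exactly one kink.* Put $g_j=U_j-\ell_j$. Since $U_j\ge0$, we have $V_j=\ell_j+(g_j)_+$. Moreover $g_J=-\ell_J$, and for $1\le j<J$,

$$g_j(x)=\mathsf E[(g_{j+1})_+(x+\xi)]-\kappa e^{-rj}(1-e^{-r}).$$

By backward induction, $g_j$ is smooth, $g_j'>0$, $g_j(-\infty)<0$ and $g_j(\infty)=\infty$. Let $b_j$ be its zero and $a_j=g_j'(b_j)>0$.

Then $V_j=\ell_j$ to the left of $b_j$ and $V_j=U_j$ to the right. On these half-lines both functions are bounded, together with their first two derivatives. Hence

$$V_j(x)-a_j(x-b_j)_+\quad\text{has a Lipschitz derivative.}\tag{5.7}$$

Let $\gamma$ be the standard normal density. The distribution $(V_1\gamma)''$ is a point mass of size $a_1\gamma(b_1)$ plus an integrable function. By the Riemann–Lebesgue lemma,

$$\lambda^2\,\big|\mathsf E[V_1(\xi)e^{i\lambda\xi}]\big|\to a_1\gamma(b_1)>0,\qquad\lambda\to\infty.\tag{5.8}$$

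For $j<J$ we have $U_j>0$. It follows that $\mathsf P(Z_j=U_j(W_j))=0$ for $0\le j<J$.

*Step 2: proof of (i).* Let $\rho$ be a real even Schwartz function with integral one, whose Fourier transform is supported in $[-1,1]$. Put

$$\delta=2\sqrt{J/K},\qquad\widetilde V_j(x)=\int V_j(x+\delta s)\rho(s)\,ds.$$

By (5.7), uniformly in $x$,

$$\widetilde V_j(x)-V_j(x)=a_j\delta\,\omega\Big(\frac{x-b_j}{\delta}\Big)+O(\delta^2),\qquad\omega(t)=\int_{|t|}^\infty(s-|t|)\rho(s)\,ds.$$

The function $\omega$ is bounded and integrable.

Let $\widetilde M$ have increments $\widetilde V_j(W_j)-\mathsf E[\widetilde V_j(W_j)|\mathcal F_{j-1}]$, and let $\Gamma_j$ be the increments of $\widetilde M-M^*$. The transition density of $W$ is bounded, so

$$|\Gamma_j|\le C\delta,\qquad\mathsf E\big[|\Gamma_j|\,\big|\,\mathcal F_{j-1}\big]\le C\delta^2.\tag{5.9}$$

Define $X_j=\max_{n\ge j}(Z_n-\widetilde M_n+\widetilde M_j)-V_j(W_j)$, with $V_0(W_0)=y^*$. Then $X_J=0$, $X_0=\mathcal Z(\widetilde M)-y^*$, and $\mathsf E[X_j|\mathcal F_j]\ge0$ by duality. Writing $U_j$ for $U_j(W_j)$, we have

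$$X_j=\max\{Z_j,\,U_j+X_{j+1}-\Gamma_{j+1}\}-\max\{Z_j,U_j\}.$$

Consequently $|X_j|\le|X_{j+1}-\Gamma_{j+1}|\le\sum_{n>j}|\Gamma_n|\le C_1\delta$. On the event $\{|Z_j-U_j|>C_1\delta\}$, the recursion reduces to $X_j=(X_{j+1}-\Gamma_{j+1})\mathbf 1_{\{U_j>Z_j\}}$. Conditioning on $\mathcal F_j$ and using (5.9), we obtain

$$\mathsf E[X_j]\le\mathsf E[X_{j+1}]+C\delta^2\,\mathsf P(|Z_j-U_j|\le C_1\delta)=\mathsf E[X_{j+1}]+o(\delta^2).$$

Thus $\mathsf E[X_0]=o(\delta^2)$. Also $\mathsf E[X_0^2]\le C_1\delta\,\mathsf E|X_0|\le C\delta^3$. By (2.1), $\mathcal E(\widetilde M)=o(1/K)$.

It remains to pass to polynomials. Bernstein's inequality for band-limited functions gives $\|\widetilde V_j^{(k)}\|_\infty\le C\delta^{-k}$ for all $k$. Let $\varphi_j$ be the Taylor polynomial of $\widetilde V_j$ at zero of degree $K$. Since $\mathsf E|\xi|^k\le\sqrt{k!}$,

$$\mathsf E|(\widetilde V_j-\varphi_j)(W_j)|\le C\,\frac{(K/4)^{(K+1)/2}}{\sqrt{(K+1)!}}\le C(e/4)^{K/2}.$$

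By (5.2), the martingale in $\mathcal S_K\subset\mathcal C_K$ generated by the $\varphi_j$ has $\mathcal E=o(1/K)$. Together with (2.1), this proves (i).

*Step 3: a minimizer uses frequencies close to $\sqrt{2K}$.* Let $\varphi$ be a polynomial of degree at most $K$. Apply (5.3) to $\pm M'$, where $M'_j=\varphi(G_1)-\mathsf E[\varphi(G_1)]$ for all $j\ge1$. This shows that $F(\mathcal Z)$ is uncorrelated with $\varphi(G_1)$. For $\lambda^2=2K-m$, Lemma 5.1 (iii) and $\mathsf E[e^{i\lambda G_1}]=e^{-\lambda^2/2}$ then give

$$\big|\mathsf E[F(\mathcal Z)e^{i\lambda G_1}]\big|\le\eta_K.$$

Since $f$ is Lipschitz near $y^*$,

$$|F(\mathcal Z)-F(y^*)-f(y^*)\Delta|\le C\min\{\Delta^2,|\Delta|\}.$$

By (2.1) and Step 2, $\mathsf E[\Delta e^{i\lambda G_1}]=o(1/K)$. By (5.6), $\mathsf E[(V_1(G_1)-M_1)e^{i\lambda G_1}]=o(1/K)$ as well. Comparison with (5.8) yields, for large $K$,

$$\big|\mathsf E[p_1(\xi)e^{i\lambda\xi}]\big|\ge c/K.$$

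Write $p_1=\sum_{k\le K}c_kh_k$. The $c_k$ are bounded by Lemma 5.1 (ii). The terms with $k\le K-m$ contribute at most $\eta_K$ to the last expectation, by Lemma 5.1 (iv). Each remaining term contributes at most $|c_k|$, by (A.1) and (A.3). Hence $|c_{k_0}|\ge K^{-2}$ for some $k_0\in(K-m,K]$.

For a polynomial $\varphi$ we have $\int\varphi\,d\nu=(e^{\partial^2/4}\varphi)(0)$ and $\mathsf E[\varphi(\xi)]=(e^{\partial^2/2}\varphi)(0)$. Therefore

$$c_{k_0}\sqrt{2^{k_0}k_0!}=\int p_1^{(k_0)}d\nu=\sum_{n\ge0}\frac{(-1/4)^n}{n!}\,\mathsf E\big[p_1^{(k_0+2n)}(\xi)\big].$$

It follows that, for some $k\in[K-m,K]$,

$$\frac{|\mathsf E[p_1^{(k)}(\xi)]|}{k!}\ge\frac{e^{-1/4}K^{-2}\sqrt{2^{k_0}k_0!}}{K!}=(2e/K)^{K/2}e^{-o(K)}.\tag{5.10}$$

*Step 4: proof of (ii).* Since $\mathsf E[p_1^{(k)}(\xi)]=\mathsf E[\partial_1^kp(G)]$, Lemma 5.2 (b) applies, with $\theta(t)=(\sqrt{2K}\cos t,0,\dots,0)$.

Fix $a\in(0,1)$. The set $\{t:a\le\cos^2t\le(1+a)/2\}$ has fixed positive measure, and $\Lambda\ge0$. So it contains a point $t=t_K$ with $\mathsf E[\Lambda(G+\theta(t))]=o(K)$. Lemma 5.3 with $l=1$ gives $\mathsf E[\mathcal Z^q]\ge e^{(q-1)aK-o(K)}$. As $a<1$ is arbitrary, the lower bound follows.

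The upper bound follows from $\mathcal Z\le\kappa+\sum_j|M_j|$, the inequality $\|M_j\|_q\le\|M_J\|_q$, and Lemma 5.1 (ii). The variance bounds follow because $\mathsf E[\mathcal Z]$ is bounded.

*Step 5: proof of (iii).* The upper bound is again Lemma 5.1 (ii). For the lower bound it suffices to treat $j=1$. Consider the entire function

$$\Phi(\zeta)=\zeta^K\,p_1\big(x(\zeta)\big)\,e^{-K(1+\zeta^2)/2},\qquad x(\zeta)=\sqrt{K/2}\,(\zeta+1/\zeta).$$

On the unit circle $x(\zeta)$ is real, and $|\Phi|=|p_1(x)|e^{-x^2/2}\le K^C$.

Taylor's formula gives $|\mathsf E[p_1^{(k)}(\xi)]|\le\mathsf E[e^{|\xi|}]\max_{n\ge k}|p_1^{(n)}(0)|$. By (5.10), some monomial coefficient of $p_1$ of order at least $K-m$ has modulus at least $(2e/K)^{K/2}e^{-o(K)}$. By Cauchy's estimate, there is $x\in\mathbb C$ with $|x|=K$ and $|p_1(x)|\ge(2eK)^{K/2}e^{-o(K)}$. This point is $x(\zeta_K)$ for some $\zeta_K$ with $|\zeta_K|=(2K)^{-1/2}(1+O(1/K))$. Hence $|\Phi(\zeta_K)|\ge e^{-o(K)}$.

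Fix a closed interval $S\subset(0,1)$ containing $1/\sqrt3$ in its interior. In the unit disc slit along $S$, the harmonic measure of $S$ seen from $\zeta_K$ is bounded below, because $\zeta_K\to0$. The maximum principle for $\log|\Phi|$ therefore gives $\max_S|\Phi|\ge e^{-o(K)}$.

For $\zeta\in S$ and $x=x(\zeta)$,

$$p_1(x)^2e^{-x^2/2}=\Phi(\zeta)^2e^{K\chi(\zeta)},\qquad\chi(\zeta)=-2\log\zeta+1+\zeta^2-\tfrac14(\zeta+1/\zeta)^2.$$

The polynomials $h_k(\cdot/\sqrt2)$ are orthonormal for the law of $\xi$. By (A.1) and Cauchy–Schwarz, $p_1(x)^2e^{-x^2/2}\le(K+1)\mathsf E[M_1^2]$. Thus $\liminf K^{-1}\log\mathsf E[M_1^2]\ge\min_S\chi$. Now shrink $S$ and use $\chi(1/\sqrt3)=\log3$. ∎

### 5.4 Proof of Corollary 3.2

Part (i) follows from (2.2) and Theorem 3.1 (i).

Since $\mathcal Z\ge0$, we have $\mathsf E[y_N^q]\ge N^{1-q}\mathsf E[\mathcal Z^q]$. With Theorem 3.1 (ii), this proves (ii).

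For (iii), choose $q\in(1,2]$ with $\frac q2\log(2q-1)<a(q-1)$. By (A.6),

$$\mathsf E\big|y_N-\mathsf E[\mathcal Z]\big|^q\le CN^{1-q}\,\mathsf E[\mathcal Z^q]\to0.$$

The bias also tends to zero. ∎

### 5.5 Proof of Theorem 4.1

The function $U_1$ is entire, being either zero or the Gaussian convolution of a function of exponential growth. Under (4.1), $V_1-U_1$ vanishes on a set of positive measure but not almost everywhere. So $V_1$ cannot agree almost everywhere with an entire function.

*Step 1: the last degree matters infinitely often.* We claim that

$$\limsup_{K\to\infty}\,(\varepsilon_{K-1}-\varepsilon_K)^{1/K}=1.\tag{5.11}$$

Otherwise $\varepsilon_K\le Ce^{-cK}$, because $\varepsilon_K\downarrow0$. Write $M_1^K=p_1^K(G_1)$. By (5.6), and (2.2) with $N=1$,

$$\mathsf E|V_1(G_1)-y^*-p_1^K(G_1)|\le Ce^{-cK/2}.$$

By Lemma 5.1 (ii), the coefficients of $p_1^K-p_1^{K-1}$ in the basis $(h_\beta)$ are $O(e^{-cK/2})$.

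Taylor's formula and (A.1) give $|h_k(z)|\le e^{\sqrt{2k}\,|z|}$ for complex $z$. Hence $p_1^K$ converges locally uniformly on $\mathbb C^D$. The limit is entire and equals $V_1-y^*$ almost everywhere on $\mathbb R^D$, a contradiction.

From now on $K$ runs through a sequence along which $\varepsilon_{K-1}-\varepsilon_K\ge e^{-o(K)}$. This sequence does not depend on the choice of minimizers.

*Step 2: the leading part is large.* Represent $M^K_J$ as in (2.3), with $Q_l=\sum_\beta c_{l,\beta}h_\beta$. Deleting the terms with $|\beta|=K$ and recentring gives an element of $\mathcal S_{K-1}$. By (5.2), and Lemma 5.1 (i) with $q=1$,

$$\varepsilon_{K-1}-\varepsilon_K\le K^C\max_{l,\,|\beta|=K}|c_{l,\beta}|.$$

Choose $l$ and $\beta$ attaining the maximum. The coefficient of $v^\beta$ in $Q_l^{\rm top}(v)$ is $c_{l,\beta}\sqrt{2^K/\beta!}$. Apply Cauchy's estimate on the torus $|v_n|^2=\beta_n/K$, which lies in the unit sphere of $\mathbb C^D$. With $0^0=1$, Stirling's formula gives

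$$\max_{|v|=1}|Q_l^{\rm top}(v)|\ge|c_{l,\beta}|\Big(\frac{2^K\prod_n\beta_n^{\beta_n}}{K^K\beta!}\Big)^{1/2}\ge(2e/K)^{K/2}e^{-o(K)}.$$

Now choose $(l,v)$ afresh, to maximize $|Q_l^{\rm top}(v)|$ over all dates $l$ and all unit vectors $v\in\mathbb C^D$. Let $w=l^{-1/2}(v,\dots,v,0,\dots,0)$, with $l$ copies of $v$. Then $|w|=1$ and

$$p^{\rm top}(w)=\sum_{j=1}^J\Big(\frac{\min\{j,l\}}{\sqrt{jl}}\Big)^KQ_j^{\rm top}(v).$$

For $j\ne l$ the factor is at most $(1-1/J)^{K/2}$. Hence

$$|p^{\rm top}(w)|\ge(1-o(1))\,|Q_l^{\rm top}(v)|\ge(2e/K)^{K/2}e^{-o(K)}.\tag{5.12}$$

*Step 3: conclusion.* Lemma 5.2 (a) applies. By (5.4), $K\le|\theta(t)|^2\le3K/2$ on at least one sixth of $[0,2\pi]$. Since $\Lambda\ge0$, some such $t$ satisfies $\mathsf E[\Lambda(G+\theta(t))]=o(K)$.

The vector $\theta(t)$ has the form required in Lemma 5.3, with $|\vartheta|^2=|\theta(t)|^2/l\ge K/J$. That lemma, with $a=1/(2J)$, proves the moment bound. The statement on $\mathsf{Var}\,\mathcal Z(M^K)$ follows, because $\mathsf E[\mathcal Z(M^K)]\to y^*$ by (2.1).

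Finally, write $p^{\rm top}(x)=\sum_{|\beta|=K}\alpha_\beta x^\beta$. The projection of $p(G)$ on the $K$-th Wiener chaos has squared norm $\sum\alpha_\beta^2\,\beta!$. Since $\sum_{|\beta|=K}|w^\beta|^2/\beta!=1/K!$, Cauchy–Schwarz and (5.12) give

$$\mathsf{Var}\,M_J^K\ge\sum_{|\beta|=K}\alpha_\beta^2\,\beta!\ge K!\,|p^{\rm top}(w)|^2\ge2^{K-o(K)}.\qquad∎$$

## A Supplementary Material

**Hermite polynomials.** Let $h_k=H_k/\sqrt{2^kk!}$, where $H_k$ is the classical Hermite polynomial with leading coefficient $2^k$. For real $x,\lambda$, complex $u$ and $0<s<1$,

$$|h_k(x)|\le e^{x^2/2},\qquad h_k'=\sqrt{2k}\,h_{k-1},\tag{A.1}$$

$$e^{ux-u^2/4}=\sum_{k\ge0}\frac{(u/\sqrt2)^k}{\sqrt{k!}}\,h_k(x),\tag{A.2}$$

$$\mathsf E[h_k(\xi)e^{i\lambda\xi}]=i^kh_k(\lambda)e^{-\lambda^2/2},\tag{A.3}$$

$$\sum_{k\ge0}s^kh_k(x)^2=(1-s^2)^{-1/2}e^{2sx^2/(1+s)}.\tag{A.4}$$

The inequality is due to Indritz [1961]. For the identities see Szegő [1975].

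**Small values of polynomials.** By Theorem 8 of Carbery and Wright [2001], there is an absolute constant $C\geq1$ such that every nonzero real polynomial $a$ of degree at most $m$, where $m\ge1$, satisfies

$$\mathsf P\big(|a(G)|\le s\|a(G)\|_2\big)\le Cms^{1/m},\qquad s>0.$$

Integrating the resulting tail bound for $\log(\|a(G)\|_2/|a(G)|)$ gives

$$\mathsf E[\log|a(G)|]\ge\log\|a(G)\|_2-m\big(1+\log(Cm)\big).\tag{A.5}$$

**Moments of sums.** For independent centred variables $X_n$ and $1\le q\le2$, von Bahr and Esseen [1965] prove

$$\mathsf E\Big|\sum_nX_n\Big|^q\le2\sum_n\mathsf E|X_n|^q.\tag{A.6}$$
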